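# Second-Order Directional Stability Is Undecidable

Claude

*Autonomous unpublished manuscript*

Directional metric regularity of a smooth constraint system is characterized by a simple condition on its first derivative. We prove that stability of irregular systems has no algorithmically verifiable characterization in terms of the first two derivatives. There are an explicit quadratic mapping $q\colon\mathbf R^{21}\to\mathbf R^{23}$ and a direction $b$ such that no algorithm decides, given a rational polyhedral cone $Q$, whether the system $\Phi(x)\in Q$ is stable in the direction $b$ for every smooth $\Phi$ with second-order Taylor polynomial $q$. For 23 equations, with the number of unknowns unrestricted, no algorithm decides whether a given quadratic Taylor polynomial forces a mapping to be open at the origin. Both results hold for every smoothness class from polynomial to twice differentiable, with or without a square-root estimate. In contrast, for equations with a merely continuous remainder, directional square-root stability is decidable. We give applications to necessary optimality conditions and to expansions of the optimal value.

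*Key words:* directional stability; abnormal point; quadratic mapping; open mapping theorem; sensitivity; undecidability

*MSC2020 subject classification:* Primary: 49K40, 03D35; secondary: 90C31, 55S40

---

## 1. Introduction.

Let $X$ and $Y$ be Euclidean spaces, let $Q\subset Y$ be a polyhedral cone, and let $\Phi\colon X\to Y$ be a smooth mapping with $\Phi(0)=0$. We are concerned with solutions near $x=0$ of the perturbed system

$$\Phi(x)+y\in Q, \tag{1}$$

for all small $y$, or for $y=tb$, $t>0$, where $b\in Y$ is a given direction.

At first order, the theory is complete. Robinson's condition $Q-\operatorname{im}\Phi'(0)=Y$ yields solutions of size $O(|y|)$ (Robinson [18]). Arutyunov and Izmailov [3, Proposition 5.1] proved that the weaker condition

$$b\in\operatorname{int}(Q-\operatorname{im}\Phi'(0)) \tag{2}$$

is necessary and sufficient for metric regularity in the corresponding direction. Either condition can be checked by linear programming. In [3, §7], a directional regularity condition of this type is combined with second derivatives to construct feasible arcs of size $t^{1/2}$ and to expand the optimal value; see also Bonnans and Shapiro [9, §4.8].

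When (2) fails, second derivatives must account for solvability itself, and many sufficient conditions are known. They use 2-regularity and regular zeros of quadratic mappings (Avakov [6], Arutyunov and Karamzin [4], Izmailov et al. [14]), indices of quadratic forms (Agrachev and Sachkov [1, Chapter 20]), or topological degree (Arutyunov and Zhukovskiy [5]). For higher-order conditions, see Boarotto et al. [8] and Roubal [19]. The natural goal of this work is a second-order counterpart of (2): a verifiable condition that holds exactly when the first two derivatives guarantee stability. We show that no such condition exists.

It suffices to consider the case $\Phi'(0)=0$. For a quadratic mapping $q$, let $\mathscr J(q)$ consist of all mappings $\Phi$ that are differentiable near $0$ and satisfy

$$\Phi(0)=0,\qquad \Phi'(x)=q'(x)+o(|x|).$$

These are the mappings twice Fréchet differentiable at $0$ with Taylor polynomial $q$. Set $d(y)=\operatorname{dist}(0,\Phi^{-1}(Q-y))$, and consider four stability properties of (1):

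- (S1) $d(tb)\to0$ as $t\to0+$.
- (S2) $d(tb)=O(t^{1/2})$ as $t\to0+$.
- (S3) $d(y)\to0$ as $y\to0$.
- (S4) $d(y)=O(|y|^{1/2})$ as $y\to0$.

For $Q=\{0\}$, property (S3) is openness of $\Phi$ at $0$.

We prove that, for each of these properties, it is undecidable whether all $\Phi\in\mathscr J(q)$ possess it. In Theorem 4.1, the spaces, the mapping $q$, and the direction $b$ are fixed, and the only input is $Q$. In Theorem 5.1, $Q=\{0\}$, $Y=\mathbf R^{23}$, and the input is the quadratic mapping. In both cases the stable instances are not even recursively enumerable. Thus every sufficient second-order condition that can be certified by a finite computation misses infinitely many of them. This applies to the known conditions and to any future one.

For a single polynomial mapping with rational coefficients, (S1)–(S4) are decidable by Tarski's theorem. The difficulty comes from the unknown higher-order terms. In this respect our problem differs from Lyapunov stability of polynomial vector fields, recently shown to be undecidable by Korda [15] (see also Shevchenko et al. [20]).

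The closest earlier result is that of Franek and Krčál [12]. They proved that it is undecidable whether a piecewise linear system on a simplicial complex, or a system of polynomial equations and inequalities on a cube, stays solvable under all continuous perturbations of a prescribed uniform size. Our question is local, and our perturbations are smooth and can be flat. Smoothness matters here: for equations with a continuous remainder, the analogue of our question for (S2) is decidable (Proposition 5.1).

We borrow the encoding of Diophantine equations by four-dimensional complexes from Čadek et al. [10], and the use of a characteristic class that has to be a square from Manin and Weinberger [16, §3]. What we add is a realization of this obstruction by the singular multipliers of one fixed quadratic mapping, with the whole input carried by a convex cone in a space of fixed dimension.

The systems we construct are highly degenerate. Our results say nothing against generic criteria or nonalgorithmic characterizations, and we do not claim that 23 is the least possible number of equations.

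Section 2 collects the auxiliary lemmas. In §3, we introduce the mapping $q$ and prove the basic stability theorem for it. Sections 4 and 5 contain the undecidability theorems for cone constraints and for equations. Section 6 treats optimality conditions and sensitivity.

Our notation is as follows. Quadratic mappings are homogeneous of degree two. The closed ball of radius $R$ centered at $0$ is $B_R$, and $\|g\|_R$ is the larger of the uniform norm and the Lipschitz constant of $g$ on $B_R$. The distance to the empty set is $+\infty$. Sections of vector bundles are continuous, and cohomology has integer coefficients. The standard facts from topology that we use can be found in Hatcher [13]. By Tarski's theorem we mean the decidability of first-order sentences about real numbers with rational coefficients (see Basu et al. [7]).

## 2. Auxiliary lemmas.

The first lemma is the Lyapunov–Schmidt reduction, carried out along a compact set of solutions. It says that solutions persist if nonzero singular multipliers cannot be chosen continuously along this set.

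**Lemma 2.1.** *Let $f\colon\mathbf R^n\to Y$ be continuously differentiable, and let $Z\subset f^{-1}(0)$ be a compact set on which $f'$ has constant rank. Assume that the vector bundle over $Z$ with fibers $(\operatorname{im}f'(x))^\perp$ has no nowhere zero section.*

*Then there exist $R,\varepsilon,c>0$ such that, whenever $\|g\|_R\le\varepsilon$, the mapping $f+g$ has a zero in $B_R$ at distance at most $c\|g\|_R$ from $Z$.*

**Proof.** For $x\in Z$, let $P_x$ be the orthogonal projector onto $(\operatorname{im}f'(x))^\perp$, and let $L_x$ be the Moore–Penrose inverse of $f'(x)$. Then $f'(x)L_x=I-P_x$. Because the rank is constant, $P_x$ and $L_x$ are continuous on $Z$, and $\|L_x\|\le\kappa$ for some $\kappa\ge1$.

Choose $\delta\in(0,1]$ such that $\|f'(x+h)-f'(x)\|\le1/(4\kappa)$ for $x\in Z$ and $|h|\le\delta$. Choose $R$ with $Z+B_1\subset B_R$, and set $\varepsilon=\delta/(4\kappa)$. For $\|g\|_R\le\varepsilon$ and $y\in B_{\delta/\kappa}$, define

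$$\begin{aligned}G_x(y)&=y-P_xy-(f+g)(x+L_xy)\\&=-\bigl(f(x+L_xy)-f'(x)L_xy\bigr)-g(x+L_xy).\end{aligned}$$

This mapping has Lipschitz constant at most $1/2$, and $|G_x(0)|\le\|g\|_R$. Hence it is a contraction of $B_{\delta/\kappa}$ into itself. Its fixed point $y(x)$ is continuous in $x$ and satisfies $|y(x)|\le2\|g\|_R$. By the first expression for $G_x$,

$$(f+g)(x+L_xy(x))=-P_xy(x).$$

The right-hand side is a section of our bundle, so it vanishes at some $x\in Z$. This proves the assertion with $c=2\kappa$. □

We next describe the bundle to which this lemma will be applied. Let $\mathbf H$ be the quaternions. Let $W$ be the 10-dimensional real space of $2\times2$ quaternionic matrices $m$ with $m^*=-m$, equipped with the inner product $\operatorname{Re}\operatorname{tr}(m^*m')$. For $w=(w_0,w')\in\mathbf R\times\mathbf H=\mathbf R^5$ and $r\in\mathbf R$, define

$$H(w)=\begin{pmatrix}w_0&w'\\ \overline{w'}&-w_0\end{pmatrix},\qquad T(w,r)m=H(w)m+mH(w)-2rm.$$

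The operator $T(w,r)\colon W\to W$ depends linearly on $(w,r)$. For $w$ in the unit sphere $S^4$, set $E_w=\ker T(w,1)$.

**Lemma 2.2.** *For $w\in S^4$, the operator $T(w,1)$ is self-adjoint, and the spaces $E_w$ form a vector bundle $E$ of rank three over $S^4$.*

*Moreover, $H^4(S^4)$ has a generator $u$ with the following property. If $\Gamma$ is a finite complex of dimension at most four and $\mu\colon\Gamma\to S^4$ is continuous, then $\mu^*E$ has a nowhere zero section if and only if $\mu^*u$ is the square of an element of $H^2(\Gamma)$.*

**Proof.** The matrix $H(w)$ is Hermitian and traceless, and its square is $I$. Hence $H(w)=2\zeta\zeta^*-I$ for a unit column $\zeta\in\mathbf H^2$, unique up to a unit right factor. In an orthonormal basis starting with $\zeta$, we have $H(w)=\operatorname{diag}(1,-1)$. In this basis, $T(w,1)$ multiplies the upper left entry of $m$ by $0$, the off-diagonal entries by $-2$, and the lower right entry by $-4$. Thus $T(w,1)$ is self-adjoint, and

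$$E_w=\{\zeta\omega\zeta^*\mid\omega\in\operatorname{Im}\mathbf H\}.$$

Every unit imaginary quaternion is conjugate to $\mathbf i$, and the unit quaternions commuting with $\mathbf i$ form the circle $S^1\subset\mathbf C$. Therefore $\zeta\mapsto(w,\zeta\mathbf i\zeta^*)$ identifies $S^7/S^1=\mathbf CP^3$ with the unit sphere bundle of $E$. The resulting projection $\pi\colon\mathbf CP^3\to S^4$ is the classical twistor fibration.

By the Gysin sequence, $\pi^*$ is an isomorphism on $H^4$. Choose $u$ so that $\pi^*u=h^2$, where $h$ generates $H^2(\mathbf CP^3)$.

The bundle $\mu^*E$ has a nowhere zero section exactly when $\mu=\pi\circ\tilde\mu$ for some $\tilde\mu\colon\Gamma\to\mathbf CP^3$. In that case, $\mu^*u=(\tilde\mu^*h)^2$.

Conversely, let $\mu^*u=e^2$. Since $\mathbf CP^\infty=K(\mathbf Z,2)$, cellular approximation gives $\tilde\mu\colon\Gamma\to\mathbf CP^3$ with $\tilde\mu^*h=e$. The mappings $\pi\circ\tilde\mu$ and $\mu$ pull $u$ back to the same class. As $\dim\Gamma\le4$, they are homotopic by Hopf's classification theorem. The homotopy lifting property now gives a lift of $\mu$. □

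Our source of undecidability is the family of systems

$$\sum_{i<j}\alpha_{ij}^k\nu_i\nu_j=\beta_k,\qquad k=1,\dots,s, \tag{3}$$

with integer coefficients and finitely many integer unknowns $\nu_i$. Solvability of (3) is undecidable. This is Lemma 2.1 of Čadek et al. [10], a consequence of the negative solution of Hilbert's tenth problem (Matiyasevich [17]). The solvable systems are recursively enumerable, so the unsolvable ones are not.

Let $\Diamond$ be the boundary complex of the cross-polytope in $\mathbf R^5$, whose vertices are the signed coordinate vectors. We identify $\Diamond$ with $S^4$ by radial projection.

**Lemma 2.3.** *Given a system (3), one can compute a finite simplicial complex $\Gamma$ of dimension at most four and a simplicial mapping $\mu\colon\Gamma\to\Diamond$ such that $\mu^*E$ has a nowhere zero section if and only if (3) is solvable.*

**Proof.** We use the construction of [10] and [16, §3]. Take a wedge of 2-spheres, one for each unknown, and let $\iota_i$ be their inclusions. For each $k$, attach a 4-cell along the sum of Whitehead products $\sum_{i<j}\alpha_{ij}^k[\iota_i,\iota_j]$. The groups $H^2$ and $H^4$ of the resulting space are free, with bases $\{e_i\}$ and $\{f_k\}$ satisfying

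$$e_i^2=0,\qquad e_ie_j=\sum_k\alpha_{ij}^kf_k\quad(i<j). \tag{4}$$

This space is homotopy equivalent to a finite simplicial complex $\Gamma$ of dimension four. By Hopf's theorem and simplicial approximation, after subdividing $\Gamma$ we obtain a simplicial mapping $\mu\colon\Gamma\to\Diamond$ with

$$\mu^*u=2\sum_k\beta_kf_k. \tag{5}$$

Given a complex, a simplicial mapping, and a list of cocycles, integer linear algebra decides whether the cocycles represent bases satisfying (4) and (5). Since such data exist, an exhaustive search finds them.

For $e=\sum_i\nu_ie_i$, relations (4) give

$$e^2=2\sum_k\Bigl(\sum_{i<j}\alpha_{ij}^k\nu_i\nu_j\Bigr)f_k.$$

Thus $\mu^*u$ is a square exactly when (3) is solvable, and Lemma 2.2 applies. □

The last lemma replaces the complex by a convex polytope in a space of fixed dimension. It uses the familiar device of lifting to a paraboloid. Set

$$M=S^4\times\mathbf R^5,\qquad \psi\colon M\to\mathbf R^{11},\quad\psi(w,z)=(w,z,|z|^2).$$

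We regard $E$ also as a bundle over $M$, with fiber $E_w$ at $(w,z)$. For a polytope $\Pi\subset\mathbf R^{11}$, set

$$N=\psi^{-1}(\Pi),\qquad N^\circ=\psi^{-1}(\operatorname{int}\Pi).$$

The set $N$ is compact.

**Lemma 2.4.** *Given a system (3), one can compute a rational polytope $\Pi\subset\mathbf R^{11}$ with $0\in\Pi$ and $N^\circ\ne\varnothing$ such that the following assertions hold:*

(i) *If (3) is unsolvable, then there is a compact set $N_0\subset N^\circ$ over which $E$ has no nowhere zero section.*

(ii) *If (3) is solvable, then $E$ has a nowhere zero section over $N$.*

**Proof.** Take $\Gamma$ and $\mu$ from Lemma 2.3, and regard $\mu$ as a simplexwise linear mapping into $\mathbf R^5$. Note that $|\mu|\ge5^{-1/2}$ on $\Gamma$.

We first embed $\Gamma$ in $M$. To each vertex $i$, assign a rational point $(\eta_i,\zeta_i)\in\mathbf R^5\times\mathbf R^4$ with $|\eta_i-\mu(i)|<1/10$. Do this so that any ten or fewer of these points are affinely independent. Since $\dim\Gamma\le4$, the simplexwise linear extension $(\eta,\zeta)\colon\Gamma\to\mathbf R^9$ is injective. Also $|\eta-\mu|<1/10$, and therefore $\langle\eta,\mu\rangle>0$ on $\Gamma$. It follows that

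$$\varphi=\bigl(\eta/|\eta|,\ (|\eta|,\zeta)\bigr)\colon\Gamma\to M$$

is a semialgebraic embedding, and $\varphi^*E\cong\mu^*E$. Set $N_0=\varphi(\Gamma)$.

Next we compute a neighborhood of $N_0$ that maps back to $\Gamma$. Let $D_i\subset\Gamma$ be the compact set on which the barycentric coordinate of the vertex $i$ is maximal. These sets cover $\Gamma$. On $D_i$ this coordinate is at least $1/5$. No simplex of $\Diamond$ contains opposite vertices, so $\langle\mu,\mu(i)\rangle\ge1/5$ on $D_i$, and hence $\langle\eta,\mu(i)\rangle>0$ there.

Let $U_i$ be the open $\varepsilon$-neighborhood of $\varphi(D_i)$ in $M$. By compactness, the following properties hold for all small $\varepsilon$:

- (a) If several sets $U_i$ have a common point, then the corresponding vertices span a simplex of $\Gamma$.
- (b) $\langle w,\mu(i)\rangle>0$ for all $(w,z)\in U_i$.

For rational $\varepsilon$, these properties are decidable by Tarski's theorem, so a suitable $\varepsilon$ can be found. Set $U=\bigcup_iU_i$. By (a), a partition of unity subordinate to $\{U_i\}$ defines a continuous mapping $\rho\colon U\to\Gamma$. By (b), $\langle w,\mu(\rho(w,z))\rangle>0$ on $U$. Hence

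$$E|_U\cong\rho^*\mu^*E. \tag{6}$$

We now claim that there is a rational polytope $\Pi$ with

$$0\in\Pi,\qquad N_0\subset N^\circ,\qquad N\subset U. \tag{7}$$

Let $C=\operatorname{conv}(\{0\}\cup\psi(N_0))$. Suppose that $\psi(w,z)$ is a convex combination of $0$ and points $\psi(w_j,z_j)$ with $(w_j,z_j)\in N_0$, the latter having positive weights. Since $|w|=|w_j|=1$, the weight of $0$ vanishes and all $w_j$ equal $w$. Strict convexity of $|z|^2$ then shows that all $z_j$ equal $z$. Thus $\psi^{-1}(C)=N_0$.

Consequently, the compact set $C$ is at a positive distance from the closed set $\psi(M\setminus U)$. Any rational polytope that contains $C$ in its interior and is close enough to $C$ satisfies (7). Conditions (7) are decidable, so such a polytope can be found by enumeration.

Assertion (i) follows from Lemma 2.3 and the isomorphism $\varphi^*E\cong\mu^*E$. Assertion (ii) follows from Lemma 2.3, (6), and (7). □

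## 3. Basic stability theorem: A fixed mapping and a variable cone.

Set

$$X=\mathbf R\times\mathbf R^5\times\mathbf R^5\times W\cong\mathbf R^{21},\qquad Y=W\times\mathbf R\times\mathbf R^{12}\cong\mathbf R^{23}.$$

For $x=(r,w,z,m)\in X$, define

$$q(x)=\bigl(T(w,r)m,\ \ |w|^2-r^2,\ \ (rw,\,rz,\,|z|^2,\,r^2)\bigr). \tag{8}$$

This quadratic mapping has integer coefficients in the standard coordinates. Let $b\in Y$ have last coordinate $-1$ and all other coordinates $0$.

To a polytope $\Pi\subset\mathbf R^{11}$ containing $0$, we associate the polyhedral cone

$$Q=\{0\}\times\{0\}\times\operatorname{cone}(\Pi\times\{1\})\subset Y. \tag{9}$$

Observe that $-b\in Q$, and that every nonzero element of $Q$ has a positive last coordinate. Let $\kappa_1,\dots,\kappa_J$ generate $Q$; if $\Pi$ is rational, we take them to be integer vectors. Introducing squared slack variables, define

$$\hat q(x,p)=q(x)-\sum_{j=1}^Jp_j^2\kappa_j,\qquad (x,p)\in X\times\mathbf R^J. \tag{10}$$

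**Theorem 3.1.** *Let $\Pi\subset\mathbf R^{11}$ be a polytope containing $0$, and let $Q$ and $\hat q$ be defined by (9) and (10).*

(i) *Suppose that $E$ has no nowhere zero section over some compact set $N_0\subset N^\circ$. Then there exist $R,\varepsilon,c>0$ such that, whenever $\|g\|_R\le\varepsilon$, the equation $\hat q(x,p)+g(x,p)=0$ has a solution in $B_R$ satisfying*

$$|r-1|+|m|\le c\|g\|_R. \tag{11}$$

*In particular, if $g$ depends only on $x$, then the inclusion $q(x)+g(x)\in Q$ has a solution in $B_R$ satisfying (11).*

(ii) *Suppose that $E$ has a nowhere zero section over $N$. Then, for every sufficiently large $k$, there is a homogeneous polynomial mapping $h\colon X\to Y$ of degree $k$ such that $\Phi=q+h$ satisfies*

$$\Phi(x)\in Q\ \Rightarrow\ r=0,\qquad\qquad \Phi^{-1}(Q-tb)=\varnothing\quad\forall\,t>0. \tag{12}$$

*There is also a $C^\infty$ mapping $h$ with zero Taylor series at $0$ for which (12) holds.*

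**Proof.** We begin with (i). For $a=(w,z)\in N^\circ$, the point

$$q(1,w,z,0)=\bigl(0,0,(\psi(a),1)\bigr)$$

lies in the relative interior of $Q$. Hence it is a combination of the $\kappa_j$ with strictly positive coefficients. Near each $a$, such coefficients can be chosen continuously, using a linear right inverse of the mapping $(\theta_j)\mapsto\sum_j\theta_j\kappa_j$ onto $\operatorname{span}Q$. A partition of unity gives a continuous choice on $N_0$. Taking square roots, we obtain a continuous function $p(a)$ with positive components such that

$$\hat q(\gamma(a))=0,\qquad \gamma(a)=(1,w,z,0,p(a)),\quad a\in N_0.$$

We compute the singular multipliers at $\gamma(a)$. Let $\lambda=(\lambda_1,\lambda_2,\lambda_3)\in Y$ be orthogonal to $\operatorname{im}\hat q'(\gamma(a))$.

- The derivatives in $p$ give $\langle\lambda,\kappa_j\rangle=0$ for all $j$. Since $\Pi$ has nonempty interior, $\lambda_3=0$.
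- Since $m=0$, the derivative in $r$ then gives $\lambda_2=0$.
- The derivative in $m$ gives $T(w,1)\lambda_1=0$.

Conversely, every $(\lambda_1,0,0)$ with $\lambda_1\in E_w$ is orthogonal to this image, again because $m=0$. Thus

$$(\operatorname{im}\hat q'(\gamma(a)))^\perp=E_w\times\{0\}\times\{0\}.$$

Lemma 2.1 applies with $f=\hat q$ and $Z=\gamma(N_0)$. Since $r=1$ and $m=0$ on $Z$, it yields (i).

We turn to (ii). Let $\lambda$ be a nowhere zero section of $E$ over $N$. By the Weierstrass theorem, there is a polynomial mapping $\theta\colon\mathbf R^{10}\to W$ such that $\langle\theta(a),\lambda(a)\rangle>0$ on $N$. Set

$$h(x)=\bigl(\chi(r)\,\theta(w/r,z/r),\ 0,\ 0\bigr),$$

where either $\chi(r)=r^k$ with $k\ge\max\{3,\deg\theta\}$, or $\chi(r)=e^{-1/r^2}$. In the first case, $h$ extends to a homogeneous polynomial of degree $k$. In the second case, it extends by zero to a $C^\infty$ mapping that is flat at $0$.

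Suppose that $\Phi(x)\in Q$ and $r\ne0$, and set $a=(w/r,z/r)$. The second block of (8) shows that $a\in M$. The third block, divided by $r^2$, equals $(\psi(a),1)$, so $a\in N$. The first block of $\Phi(x)$ vanishes, and hence

$$0=\bigl\langle rT(w/r,1)m+\chi(r)\theta(a),\ \lambda(a)\bigr\rangle=\chi(r)\langle\theta(a),\lambda(a)\rangle\ne0.$$

This contradiction proves the implication in (12).

Finally, suppose that $\Phi(x)+tb\in Q$ with $t>0$. Since $-b\in Q$, we have $\Phi(x)\in Q$, and so $r=0$. The last coordinate of $\Phi(x)+tb$ is then $-t$, which is impossible for an element of $Q$. □

## 4. Undecidability theorem.

We can now prove the main result for cone constraints.

**Theorem 4.1.** *Let $q\colon\mathbf R^{21}\to\mathbf R^{23}$ and $b$ be as in §3. There is an algorithm that converts each system (3) into a rational polyhedral cone $Q\subset\mathbf R^{23}$ with the following properties:*

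(i) *If (3) is unsolvable, then every $\Phi\in\mathscr J(q)$ has property (S4).*

(ii) *If (3) is solvable, then, for every $k\ge3$, there is a polynomial mapping $\Phi(x)=q(x)+O(|x|^k)$ such that $\Phi(x)+tb\in Q$ has no solution for any $t>0$. The same is true of some $C^\infty$ mapping whose full Taylor series at $0$ is $q$.*

**Proof.** Take $\Pi$ from Lemma 2.4 and define $Q$ by (9). Assertion (ii) follows from Theorem 3.1(ii).

Let (3) be unsolvable, and take $R$ and $\varepsilon$ from Theorem 3.1(i). For $\Phi\in\mathscr J(q)$ and $s>0$, set

$$g_s(\xi)=s^{-2}\Phi(s\xi)-q(\xi). \tag{13}$$

Then $g_s(0)=0$, and $g_s'(\xi)=s^{-1}(\Phi'(s\xi)-q'(s\xi))$ tends to zero uniformly on $B_R$ as $s\to0$. By the mean value theorem, $\|g_s\|_R\to0$.

For small $y\ne0$, take $s=(2|y|/\varepsilon)^{1/2}$. Then $\|g_s+s^{-2}y\|_R\le\varepsilon$, so there is $\xi\in B_R$ with

$$q(\xi)+g_s(\xi)+s^{-2}y\in Q.$$

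Multiplying by $s^2$, we see that $x=s\xi$ solves (1), and $|x|\le R(2|y|/\varepsilon)^{1/2}$. □

Property (S4) implies the other three properties, and the mappings in (ii) have none of them. Since the unsolvable systems (3) are not recursively enumerable, we obtain the following.

**Corollary 4.1.** *Fix one of the properties (S1)–(S4), and fix a class $\mathscr C$ of mappings that contains all polynomial mappings.*

*Then the set of rational polyhedral cones $Q\subset\mathbf R^{23}$ for which every $\Phi\in\mathscr C\cap\mathscr J(q)$ has this property is not recursively enumerable. In particular, it is undecidable.*

For example, $\mathscr C$ can consist of the twice differentiable, $C^2$, $C^\infty$, analytic, or polynomial mappings.

**Remark 4.1.** Knowing more derivatives does not help. By Theorem 4.1(ii), the corollary remains true if all derivatives of $\Phi$ at $0$ up to any fixed order $k\ge2$ are prescribed to be those of $q$. For $C^\infty$ mappings, it remains true if the whole Taylor series is prescribed.

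## 5. Equality constraints and the role of smoothness.

In this section $Q=\{0\}$ in (1), which is the setting of open mapping theorems.

**Theorem 5.1.** *There is an algorithm that converts each system (3) into a number $n$ and a quadratic mapping $\hat q\colon\mathbf R^n\to\mathbf R^{23}$ with integer coefficients and the following properties:*

(i) *If (3) is unsolvable, then for every $\Phi\in\mathscr J(\hat q)$ and all small $y$, the equation $\Phi=y$ has a solution of norm $O(|y|^{1/2})$.*

(ii) *If (3) is solvable, then the image of some polynomial mapping in $\mathscr J(\hat q)$ misses the ray $\{-tb\mid t>0\}$.*

*Consequently, for each of the properties (S1)–(S4) and each class $\mathscr C$ containing all polynomial mappings, the integer quadratic mappings $\hat q$ into $\mathbf R^{23}$ for which every $\Phi\in\mathscr C\cap\mathscr J(\hat q)$ has this property do not form a recursively enumerable set.*

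**Proof.** Take $\Pi$ from Lemma 2.4 and define $\hat q$ by (10). Theorem 3.1(i) allows perturbations that depend on $(x,p)$. Hence the proof of Theorem 4.1(i) applies with $\hat q$ in place of $q$, and it gives (i).

For (ii), take $h$ from Theorem 3.1(ii). If $\hat q(x,p)+h(x)=-tb$, then $q(x)+h(x)+tb$ belongs to the cone (9). For $t>0$, this contradicts (12). □

The higher-order terms that destroy openness can have enormous degree.

**Corollary 5.1.** *No computable function $D$ has the following property for all integer quadratic mappings $\hat q$ into $\mathbf R^{23}$: if some polynomial mapping in $\mathscr J(\hat q)$ is not open at $0$, then there is one of degree at most $D(\hat q)$.*

**Proof.** For a given $D$, the statement that all polynomial mappings in $\mathscr J(\hat q)$ of degree at most $D$ are open at $0$ is a first-order sentence. A computable bound and Tarski's theorem would therefore decide the problem in Theorem 5.1 for the polynomial class and (S3). □

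Lemma 2.1 uses the small Lipschitz constant of the perturbation. The next result shows that this is essential. Its proof combines the classical extension criterion for robust solvability (compare [12, Lemma 3.3]) with a theorem of Filakovský and Vokřínek [11]: it is decidable whether two simplicial mappings from a finite complex to a finite simply connected complex are homotopic.

**Proposition 5.1.** *There is an algorithm that, given a rational quadratic mapping $q\colon\mathbf R^n\to\mathbf R^l$ and a nonzero rational vector $b\in\mathbf R^l$, decides whether every continuous mapping $\Phi(x)=q(x)+o(|x|^2)$ has property (S2) with $Q=\{0\}$.*

**Proof.** Set $f=q+b$ and $U=\{\xi\mid f(\xi)\ne0\}$. We show that the property in question holds if and only if $f\colon U\to\mathbf R^l\setminus\{0\}$ is not null-homotopic, and that the latter is decidable.

We start with decidability. Identify $\mathbf R^n$ semialgebraically with the open unit ball. Compute a triangulation of the closed ball compatible with its boundary and with the signs of the components $f_i$ (see [7, Chapter 5]). Then $U$ is a union of open simplices. Their barycenters span a subcomplex $U_0$ of the barycentric subdivision, and $U_0$ is a compact deformation retract of $U$.

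For each open simplex in $U$, choose a component $f_i$ that is nonzero on it, and send its barycenter to the $i$th coordinate vector multiplied by the sign of $f_i$. A nonzero sign on an open simplex persists on every open simplex having it as a face. Hence we obtain a simplicial mapping $\nu$ from $U_0$ to the boundary of the cross-polytope, with $\langle\nu,f\rangle>0$ on $U_0$. Thus $f$ is null-homotopic exactly when $\nu$ is. This is decidable by [11] for $l\ge3$, by computing the induced mapping on $H^1$ for $l=2$, and by inspection for $l=1$.

Suppose that $f$ is not null-homotopic. Choose $R$ with $U_0\subset B_R$, and let $g$ be continuous on $B_R$ with $|g|<\min_{U_0}|f|$. If $f+g$ had no zero in $B_R$, it would be null-homotopic on $U_0$, where it is homotopic to $f$. So it has a zero. Applying this to the mappings (13) with $s=t^{1/2}$ gives (S2).

Suppose now that $f$ is null-homotopic. Choose $\delta>0$ with $|f|\ge|b|/2$ on $B_\delta$, and set $\varepsilon_k=|b|/(k+1)$ for $k\ge1$. By Borsuk's homotopy extension theorem, the restriction of $f$ to $\{|f|\ge\varepsilon_k\}$ extends to a nowhere zero continuous mapping on $\mathbf R^n$. By radial truncation, we can make the norm of this extension at most $\varepsilon_k$ on the remaining set. Subtracting $f$ and cutting off outside $B_k$, we obtain a continuous $g_k$ such that

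$$|g_k|\le2\varepsilon_k,\qquad \operatorname{supp}g_k\subset\{\delta\le|\xi|\le k+1\},\qquad f+g_k\ne0\ \text{ on }B_k.$$

Choose $s_k>0$ with $s_{k+1}\le s_k/2$ and $(k+2)s_{k+1}<\delta s_k$, and set

$$\Phi(x)=q(x)+\sum_ks_k^2\,g_k(x/s_k).$$

The terms of the sum have disjoint supports, and the $k$th term is bounded by $2\varepsilon_k|x|^2/\delta^2$. Hence $\Phi$ is continuous and $\Phi(x)=q(x)+o(|x|^2)$.

For $\xi\in B_k$, the vector $s_k^{-2}\Phi(s_k\xi)+b$ equals $f(\xi)+g_k(\xi)$ if $|\xi|\ge\delta$. If $|\xi|<\delta$, it differs from $f(\xi)$ by less than $|b|/2$. In both cases it is nonzero. Thus $d(t)$, evaluated at the perturbation $s_k^2b$, is at least $ks_k$, and (S2) fails. □

By Theorem 5.1 and Proposition 5.1, there are infinitely many quadratic mappings that guarantee (S2) for all twice differentiable remainders but not for all continuous ones. No degree or fixed point argument that uses only the continuity and size of the remainder can cover these mappings.

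## 6. Applications: Optimality conditions and sensitivity analysis.

Second-order necessary optimality conditions without constraint qualifications have been studied extensively; see, e.g., Arutyunov [2]. The strongest possible condition of this kind would hold exactly when the given derivatives occur at a local minimizer of some problem. This condition is undecidable.

**Corollary 6.1.** *Consider the problem of minimizing $f$ subject to 23 equations $\Phi=0$, in an unrestricted number of unknowns, with $\Phi(0)=0$. Let the input consist of rational first and second derivatives of $f$ and $\Phi$ at $0$.*

*Then the set of inputs for which $0$ is not a local minimizer for any twice differentiable data with these derivatives is not recursively enumerable. The same holds for polynomial data.*

**Proof.** Prescribe the derivatives of $-r$ for $f$, and those of the mapping $\hat q$ from Theorem 5.1 for $\Phi$.

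If (3) is solvable, take $f=-r$ and $\Phi=\hat q+h$, with $h$ from Theorem 3.1(ii). By (12), $f$ vanishes on the feasible set, so $0$ is a minimizer.

If (3) is unsolvable, apply Theorem 3.1(i) to the rescaled remainders (13), with $\hat q$ in place of $q$. For any admissible data and all small $s>0$, we obtain a feasible point of norm at most $Rs$ whose $r$-coordinate is $s+o(s)$. At this point $f=f(0)-s+o(s)$, so $0$ is not a local minimizer. □

We finally return to the sensitivity theory of [3, §7]. For $\sigma\in\mathbf R$, consider the problem

$$\text{minimize }f(\sigma,x)\quad\text{subject to}\quad F(\sigma,x)\in Q\times\mathbf R_-,\quad x\in B_\delta, \tag{14}$$

where $x\in\mathbf R^{21}$ and $\delta>0$ is small enough, depending on the data. Denote its optimal value by $v(\sigma)$. We call $f$ and $F$ *admissible* if they are twice Fréchet differentiable at $(0,0)$ and have the same second-order Taylor polynomials there as

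$$f_0(\sigma,x)=-r,\qquad F_0(\sigma,x)=\bigl(q(x),\ r^2+|m|^2-\sigma\bigr).$$

Let $Q$ be a cone produced by Theorem 4.1. The inclusion $F_0(0,x)\in Q\times\mathbf R_-$ gives successively $r=0$, $m=0$, $w=0$, and $z=0$. By homogeneity, there is $\gamma>0$ such that

$$\operatorname{dist}(F_0(0,x),Q\times\mathbf R_-)\ge\gamma|x|^2. \tag{15}$$

In particular, the second-order sufficient condition (63) of [3] holds at $x=0$. There are no Lagrange multipliers, since the derivative of $F$ in $x$ vanishes at $(0,0)$ and that of $f$ does not. For the parameter direction $1$, the auxiliary problem (54) of [3] is

$$\text{minimize }-r\quad\text{subject to}\quad r\ge0,\quad q(x)\in Q,\quad r^2+|m|^2\le1,$$

and its value is $-1$. Thus, apart from directional regularity, the data are of the kind treated in [3, Theorem 7.2], whose conclusion would read

$$v(t)=-t^{1/2}+o(t^{1/2}),\qquad t\to0+. \tag{16}$$

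**Theorem 6.1.** *Let $Q$ be the cone associated with a system (3) in Theorem 4.1.*

(i) *If (3) is unsolvable, then (16) holds for all admissible data.*

(ii) *If (3) is solvable, then there are admissible polynomial data for which $v(t)=0$ for all $t\ge0$.*

*Hence it is undecidable, given $Q$, whether (16) holds for all admissible data.*

**Proof.** For (ii), take $f=f_0$ and $F=F_0+(h,0)$, with $h$ from Theorem 3.1(ii). The point $x=0$ is feasible for $t\ge0$, and by (12) every feasible point has $r=0$.

We prove (i). Admissibility gives

$$F-F_0=o(\sigma^2+|x|^2),\qquad \frac{\partial(F-F_0)}{\partial x}=o(|\sigma|+|x|). \tag{17}$$

By (15) and (17), if $\delta$ and $t$ are small, all feasible points of (14) with $\sigma=t$ satisfy $|x|=O(t^{1/2})$. The last constraint then gives $r^2\le t+o(t)$. Therefore $v(t)\ge-t^{1/2}+o(t^{1/2})$.

For the upper bound, fix $\tau\in(0,1)$ and set $s=\tau t^{1/2}$. Let $F_1$ denote the first 23 components of $F$, and take $R$ from Theorem 3.1(i). By (17), the mapping

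$$g(\xi)=s^{-2}F_1(t,s\xi)-q(\xi)$$

satisfies $\|g\|_R\to0$ as $t\to0+$. Theorem 3.1(i) therefore yields a point $x(t)=O(t^{1/2})$ with $F_1(t,x(t))\in Q$ and

$$r(t)=s+o(s),\qquad m(t)=o(s).$$

The last component of $F(t,x(t))$ equals $(\tau^2-1)t+o(t)$, which is negative for small $t$. So $x(t)$ is feasible, and $v(t)\le-\tau t^{1/2}+o(t^{1/2})$. Letting $\tau\to1$ proves (16). □

Under directional regularity and the second-order sufficient condition, [3, Theorem 7.2] gives the square-root coefficient as the value of a finite auxiliary problem. For rational polyhedral data, that value is computable. Theorem 6.1 shows that, without directional regularity, no verifiable hypothesis describes exactly when the derivatives guarantee this formula, even with 21 variables, 24 constraint components, and one parameter.
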